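\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmax}{p_{max}}
\newcommand{\method}[2]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}\textbf{#1}\end{center}#2\end{minipage}}\end{center}}

\begin{document}

\title{A short convergence proof for composite gradient methods\\ in the resource allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(1/N)$ and $O(1/N^2)$ rates obtained by Ivanova, Dvurechensky, Gasnikov and Kamzolov for two price adjustment mechanisms. The proof rests on two properties of the buyer's rule: it orders enough, and it orders only at the lowest price. It uses no optimality conditions for a proximal step, no strong duality and no estimate of the equilibrium prices. One calculation covers both mechanisms, for one or several products, and all the constants improve.
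\end{abstract}

\section{Introduction}

In this paper we revisit an economy in which a Center buys a prescribed volume of a product from $n$ producers. The producers keep their costs private and quote their own prices. The question is how quickly repeated price adjustment leads to a plan that meets the demand at the least total cost.

For convex costs, Nesterov and Shikhman~\cite{NS} obtained the rate $O(1/\sqrt N)$ after $N$ rounds. For strongly convex costs, Ivanova, Dvurechensky, Gasnikov and Kamzolov~\cite{IDGK} treated the dual as a composite problem. They bounded the duality gap and the unmet demand by $O(1/N)$ for a gradient mechanism and by $O(1/N^2)$ for an accelerated one. We reprove the accelerated result \cite[Theorem~3]{IDGK}, which is the main one, together with its non-accelerated and vector versions \cite[Theorems~2, 4 and~5]{IDGK}. The algorithms, starting points and outputs are unchanged. One printed bound contains a misprint, which is treated in Remark~\ref{rem:R}.

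The shortest earlier route that we know replaces the long computations of~\cite{IDGK} by a general analysis of accelerated proximal methods, such as that of Tseng~\cite{Tseng} or of Gutman and Pe\~na~\cite{GP}, and then recovers the primal bounds as in Necoara and Nedelcu~\cite{NN}. Besides the usual smoothness estimate and telescoping, this route has three steps:
\begin{enumerate}
\item[(i)] show that the Center's explicit rule solves a nonsmooth proximal problem, which in \cite[Lemma~2]{IDGK} is a case analysis of a Karush--Kuhn--Tucker system;
\item[(ii)] turn the optimality condition of that problem into a three-point inequality or an identity for conjugate functions;
\item[(iii)] bound an optimal multiplier and use strong duality to control the unmet demand.
\end{enumerate}
Our proof omits all three. In place of (i) and (ii), we read two inequalities directly off the rule; see~\eqref{orders}. In place of (iii), we use the price computed by the algorithm: either the duality gap is nonnegative, or the lowest computed price is small.

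Several ingredients are borrowed. Bounding the constraint violation by the growth of the multipliers, and the cost by the change of their squared norm, is the drift-plus-penalty argument of Yu and Neely \cite[Lemmas~3--5]{YN}; see also \cite[Theorems~2.5 and~2.6]{NN}. These proofs are the closest to ours. They concern the non-accelerated projected method and use an optimal multiplier. The accumulated displacement of the iterates also appears in~\cite{GP}. The quadratic upper model of the dual is standard~\cite{Nes}. The cancellation that produces acceleration is Nesterov's, in the form of~\cite{AT,Tseng}. Bounding a dual level set by testing at a Slater point is as in Nedi\'c and Ozdaglar \cite[Lemma~1]{NO}, and we use the Slater point of~\cite{IDGK}. Our contribution is the arrangement that makes (i)--(iii) unnecessary. No result of these papers is assumed below.

Section~2 sets up the problem and reduces convergence to two balance inequalities. Sections~3 and~4 state the two mechanisms and their rates. The Appendix contains all proofs and the case of several products.

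\section{Problem statement}

Let $C>0$ be the demand. The costs $f_k:[0,\infty)\to\mathbb R$, $k=1,\dots,n$, are continuous, increasing and $\mu$-strongly convex, with $\mu>0$. They need not be differentiable. For a production plan $x\in\mathbb R^n_+$, define the total cost and the shortage by
\[
f(x)=\sum_{k=1}^n f_k(x_k),\qquad s(x)=C-\sum_{k=1}^n x_k .
\]
After the purchase variables of~\cite{IDGK} are eliminated, the primal and dual problems are
\begin{align*}
(P)\qquad&\min\{f(x):\ x\geqslant0,\ s(x)\leqslant0\},\\
(D)\qquad&\min_{p\geqslant0}\varphi(p),\qquad
\varphi(p)=\max_{u\geqslant0}\{\ip pu-f(u)\}+g(p),\qquad g(p)=-C\min_kp_k .
\end{align*}
The functions $g$ and $\varphi$ are convex. The unique maximizer in the definition of $\varphi(p)$ is denoted by $x(p)$; it is the supply at prices $p$. Norms are Euclidean, and $[a]_+=\max(a,0)$. As in~\cite{IDGK}, put
\[
\bar x=\Bigl(\frac{2C}n,\dots,\frac{2C}n\Bigr),\qquad
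\pmax=\frac nC\bigl(f(\bar x)-f(0)\bigr)>0 .
\]
Let $x^*$ and $p^*$ solve $(P)$ and $(D)$. They exist because $f$ is strongly convex and $\varphi(p)\geqslant\frac Cn\sum_kp_k-f(\bar x)$. We need them only to state the results in their original form.

Since $\ip pu\geqslant(\min_kp_k)\sum_ku_k$ for $u\geqslant0$, the definition of $\varphi$ gives
\begin{equation}\label{weak}
\varphi(p)+f(u)\geqslant-s(u)\min_kp_k\qquad\text{for all }p,u\geqslant0 .
\end{equation}
This is the only form of duality that we use. It reduces convergence to a balance of volumes and a balance of values.

\begin{Lm}\label{lm:end}
Let $B>0$, $x,w,y\in\mathbb R^n_+$ and $y^0\in[0,\pmax]^n$ satisfy
\begin{align}
B\,s(x)&\leqslant\sum_k(y_k-y^0_k),\label{vol}\\
B\bigl(\varphi(w)+f(x)\bigr)&\leqslant\tfrac12\norm{y^0}^2-\tfrac12\norm y^2.\label{val}
\end{align}
Then
\[
f(x)-f(x^*)\leqslant f(x)+\varphi(p^*)\leqslant f(x)+\varphi(w)\leqslant\frac{n\pmax^2}{2B},
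\qquad [s(x)]_+\leqslant\frac{2n\pmax}B .
\]
\end{Lm}

\section{Composite gradient method for the resource allocation problem}

Fix any $L\geqslant1/\mu$. The choice in~\cite{IDGK} is $L=n/\mu$. Both mechanisms of that paper are built from the following rule.

\method{Price adjustment $y^+=T_\alpha(y,x)$}{
\textbf{Input:} stepsize $\alpha>0$, prices $y$, supply $x$.
\begin{enumerate}
\item Form the predicted prices $\tilde y=y-\alpha x$.
\item If $\sum_k[-\tilde y_k]_+\geqslant\alpha C$, the Center announces the price $\rho=0$. Otherwise it announces the unique $\rho>0$ with $\sum_k[\rho-\tilde y_k]_+=\alpha C$.
\item The new prices are $y_k^+=\max(\rho,\tilde y_k)$, $k=1,\dots,n$.
\end{enumerate}}

Following the interpretation in~\cite{IDGK}, we regard $z_k=[\rho-\tilde y_k]_+/\alpha$ as the Center's order from producer $k$. Then $y^+\geqslant0$ and
\begin{equation}\label{orders}
y^+-y=\alpha(z-x),\qquad \sum_kz_k\geqslant C,\qquad \ip{y^+}z\leqslant-g(y^+).
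\end{equation}
The first two relations restate the rule. For the third, $z_k>0$ forces $y_k^+=\rho$, and either $\rho=0$ or $\sum_kz_k=C$. Hence $\ip{y^+}z=\rho C\leqslant C\min_ky_k^+$. In words, prices move with excess demand, the Center orders enough, and it pays the lowest price.

These relations give both balances for a single round. We allow the supply to respond to a mixture of the current prices $y$ and historical prices $w$ of weight $A$. The non-accelerated method is the case $A=0$.

\begin{Lm}\label{lm:step}
Let $y,w\in\mathbb R^n_+$, $A\geqslant0$ and $\alpha>0$, with $A^+:=A+\alpha=L\alpha^2$. Put
\[
p=\frac{\alpha y+Aw}{A^+},\qquad x=x(p),\qquad y^+=T_\alpha(y,x),\qquad w^+=\frac{\alpha y^++Aw}{A^+}.
\]
Then
\begin{align}
\alpha s(x)&\leqslant\sum_k(y_k^+-y_k),\label{vol1}\\
A^+\varphi(w^+)-A\varphi(w)+\alpha f(x)&\leqslant\tfrac12\norm y^2-\tfrac12\norm{y^+}^2.\label{val1}
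\end{align}
\end{Lm}

The first mechanism is Algorithm~(13) of~\cite{IDGK}.

\method{Composite gradient method}{
\textbf{Input:} $N\geqslant1$, prices $p^0\in[0,\pmax]^n$.

\medskip
For $t=0,\dots,N-1$, set $p^{t+1}=T_{1/L}\bigl(p^t,x(p^t)\bigr)$.

\medskip
\textbf{Output:} $\hat p^N=\frac1N\sum_{t=1}^Np^t$ and $x^N=\frac1N\sum_{t=0}^{N-1}x(p^t)$.}

\begin{Th}\label{th:gd}
The output of the composite gradient method satisfies
\begin{gather*}
f(x^N)-f(x^*)\leqslant f(x^N)+\varphi(p^*)\leqslant f(x^N)+\varphi(\hat p^N)\leqslant\frac{Ln\pmax^2}{2N},\\
\Bigl[C-\sum_kx_k^N\Bigr]_+\leqslant\frac{2Ln\pmax}N .
\end{gather*}
\end{Th}

For $L=n/\mu$ this is \cite[Theorem~2]{IDGK}, with the constants $82$ and $82/3$ lowered to $1/2$ and $2$.

\section{Accelerated composite gradient method for the resource allocation problem}

In the second mechanism, Algorithm~(20) of~\cite{IDGK}, the producers remember a weighted average $w^t$ of past prices, and the stepsizes grow.

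\method{Accelerated composite gradient method}{
\textbf{Input:} $N\geqslant1$, prices $p^0=y^0=w^0\in[0,\pmax]^n$, $A_0=0$.

\medskip
For $t=0,\dots,N-1$:
\begin{enumerate}
\item Take $\alpha_{t+1}>0$ with $A_{t+1}:=A_t+\alpha_{t+1}=L\alpha_{t+1}^2$.
\item Form the planning prices $p^{t+1}=(\alpha_{t+1}y^t+A_tw^t)/A_{t+1}$.
\item Adjust the prices: $y^{t+1}=T_{\alpha_{t+1}}\bigl(y^t,x(p^{t+1})\bigr)$.
\item Update the history: $w^{t+1}=(\alpha_{t+1}y^{t+1}+A_tw^t)/A_{t+1}$.
\end{enumerate}
\textbf{Output:} $w^N$ and $x^N=\frac1{A_N}\sum_{t=1}^N\alpha_tx(p^t)$.}

\begin{Th}\label{th:acc}
The output of the accelerated method satisfies
\begin{gather*}
f(x^N)-f(x^*)\leqslant f(x^N)+\varphi(p^*)\leqslant f(x^N)+\varphi(w^N)\leqslant\frac{2Ln\pmax^2}{(N+1)^2},\\
\Bigl[C-\sum_kx_k^N\Bigr]_+\leqslant\frac{8Ln\pmax}{(N+1)^2}.
\end{gather*}
\end{Th}

For $L=n/\mu$ this is \cite[Theorem~3]{IDGK}, with the constants $148$ and $148/5$ lowered to $2$ and $8$. Running either method with $L=1/\mu$ gains a further factor of $n$ in the bounds.

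\begin{Rem}\label{rem:R}
The shortage bound in \cite[Theorem~3]{IDGK} is printed as $\frac{148n^2R\pmax}{5(N+1)^2\mu}$, where $R=3\sqrt n\,\pmax$. The factor $R$ is a misprint. The proof given there leads to the bound without it, and the vector version does not contain it. Theorem~\ref{th:acc} implies the printed bound too whenever $R\geqslant10/37$, but for small $R$ that bound can fail. Take $n=C=N=1$, $f(x)=\mu x^2/2$ and $p^0=0$. Then $x^1=0$, so the shortage is $1$, whereas the printed bound is $444\mu/5$, which is less than $1$ for $\mu=1/100$.
\end{Rem}

\section*{Conclusion}

The rates of~\cite{IDGK} follow from two balances that hold in every round. Shortage accumulates in the prices, and the weighted duality gap is at most half the decrease of their squared norm. All that the proof needs to know about the Center is contained in~\eqref{orders}.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lm:end}.}
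Put $\Delta=\varphi(w)+f(x)$. By~\eqref{weak} with $u=x^*$, we have $-f(x^*)\leqslant\varphi(p^*)\leqslant\varphi(w)$. By~\eqref{val}, $B\Delta\leqslant n\pmax^2/2$. This proves the chain of inequalities.

For the shortage we may assume $s(x)>0$. We claim that $\Delta\geqslant-\pmax s(x)$. This is clear if $\Delta\geqslant0$. Otherwise $\varphi(w)<-f(x)\leqslant-f(0)$, and~\eqref{weak} with $u=\bar x$ gives
\[
C\min_kw_k\leqslant\varphi(w)+f(\bar x)\leqslant f(\bar x)-f(0)\leqslant C\pmax .
\]
The claim now follows from~\eqref{weak} with $u=x$.

Add $2\pmax$ times~\eqref{vol} to~\eqref{val}. With $b=(2\pmax,\dots,2\pmax)$, we get
\[
B\pmax s(x)\leqslant B\bigl(\Delta+2\pmax s(x)\bigr)
\leqslant\tfrac12\norm{y^0-b}^2-\tfrac12\norm{y-b}^2\leqslant2n\pmax^2 .
\]
Division by $B\pmax$ finishes the proof.\qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lm:step}.}
The first two relations in~\eqref{orders} give~\eqref{vol1}.

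For~\eqref{val1}, consider the convex function $\ell(q)=\ip qx-f(x)+g(q)$. It satisfies
\begin{equation}\label{model}
\ell(q)\leqslant\varphi(q)\leqslant\ell(q)+\tfrac L2\norm{q-p}^2 .
\end{equation}
The left inequality holds by the definition of $\varphi$. For the right one, $x$ maximizes the $\mu$-strongly concave function $\ip pu-f(u)$ over $u\geqslant0$, so the value at any $u\geqslant0$ is below the maximum by at least $\frac\mu2\norm{u-x}^2$. Therefore
\[
\ip qu-f(u)+g(q)\leqslant\ell(q)+\ip{q-p}{u-x}-\tfrac\mu2\norm{u-x}^2
\leqslant\ell(q)+\tfrac1{2\mu}\norm{q-p}^2,
\]
and we maximize over $u$.

Since $w^+-p=\frac\alpha{A^+}(y^+-y)$ and $A^+=L\alpha^2$,
\begin{align*}
A^+\varphi(w^+)
&\leqslant A^+\ell(w^+)+\tfrac12\norm{y^+-y}^2
&&\text{by \eqref{model}}\\
&\leqslant A\varphi(w)+\alpha\ell(y^+)+\tfrac12\norm{y^+-y}^2
&&\text{as $\ell$ is convex, $\ell\leqslant\varphi$}\\
&\leqslant A\varphi(w)-\alpha f(x)+\ip{y^+}{y-y^+}+\tfrac12\norm{y^+-y}^2
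&&\text{by \eqref{orders}.}
\end{align*}
The last two terms add up to $\frac12\norm y^2-\frac12\norm{y^+}^2$.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:gd}.}
Apply Lemma~\ref{lm:step} with $A=0$, $\alpha=1/L$ and $y=w=p^t$, so that $p=p^t$ and $w^+=y^+=p^{t+1}$. Sum over $t=0,\dots,N-1$. Since $f$ and $\varphi$ are convex and $s$ is affine, we obtain \eqref{vol} and~\eqref{val} for $B=N/L$ and $(x,w,y,y^0)=(x^N,\hat p^N,p^N,p^0)$. Lemma~\ref{lm:end} gives the result.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:acc}.}
Each round is an instance of Lemma~\ref{lm:step}. Sum over the rounds. Since $A_0=0$, $f$ is convex and $s$ is affine, we obtain \eqref{vol} and~\eqref{val} for $B=A_N$ and $(x,w,y)=(x^N,w^N,y^N)$. Moreover, $A_1=1/L$ and
\[
\sqrt{A_{t+1}}-\sqrt{A_t}=\frac{\alpha_{t+1}}{\sqrt{A_{t+1}}+\sqrt{A_t}}
\geqslant\frac{\alpha_{t+1}}{2\sqrt{A_{t+1}}}=\frac1{2\sqrt L}.
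\]
Hence $A_N\geqslant(N+1)^2/(4L)$, and Lemma~\ref{lm:end} gives the result.\qed

\subsection{The resource allocation problem in the vector case}

Suppose now that there are $m$ products, with demands $c_1,\dots,c_m>0$. Plans and prices are nonnegative $m\times n$ matrices, with the entrywise inner product. The total cost is $f(x)=\sum_kf_k(x_{1k},\dots,x_{mk})$, where each $f_k$ is continuous, $\mu$-strongly convex and increasing in every variable. Put
\begin{gather*}
s_j(x)=c_j-\sum_kx_{jk},\qquad g(p)=-\sum_jc_j\min_kp_{jk},\\
\bar x_{jk}=\frac{2c_j}n,\qquad \bar p_{max}=\frac n{\min_jc_j}\bigl(f(\bar x)-f(0)\bigr).
\end{gather*}
The primal constraints are $s_j(x)\leqslant0$ for all $j$, and $\varphi$, $x(p)$, $x^*$, $p^*$ are defined as before. The rule $T_\alpha$ acts on each row $j$ separately, with $c_j$ in place of $C$. The two methods are otherwise unchanged.

\begin{Th}\label{th:vec}
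Let all initial prices lie in $[0,\bar p_{max}]$. Put $w=\hat p^N$ and $B=N/L$ for the composite gradient method. Put $w=w^N$ and $B=A_N\geqslant(N+1)^2/(4L)$ for the accelerated method. In both cases,
\begin{gather*}
f(x^N)-f(x^*)\leqslant f(x^N)+\varphi(p^*)\leqslant f(x^N)+\varphi(w)\leqslant\frac{mn\bar p_{max}^2}{2B},\\
\sum_j\Bigl[c_j-\sum_kx^N_{jk}\Bigr]_+\leqslant\frac{2mn\bar p_{max}}B .
\end{gather*}
\end{Th}

For $L=n/\mu$ this gives \cite[Theorems~4 and~5]{IDGK}, with the same improved constants as for one product.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:vec}.}
Relations~\eqref{orders} hold in each row. Thus~\eqref{vol1} holds in each row, and summing over the rows gives $\ip{y^+}z\leqslant-g(y^+)$. Apart from~\eqref{orders}, the proof of~\eqref{val1} used only the strong convexity of $f$ and the convexity of $g$, so it applies unchanged. Let $y^0$ and $y$ be the initial and final adjusted prices. Summing over the rounds as above gives~\eqref{val} with $x=x^N$, and
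\begin{equation}\label{volj}
B\,s_j(x^N)\leqslant\sum_k(y_{jk}-y^0_{jk}),\qquad j=1,\dots,m .
\end{equation}
Inequality~\eqref{weak} becomes
\begin{equation}\label{weakj}
\varphi(p)+f(u)\geqslant-\sum_js_j(u)\min_kp_{jk}\qquad\text{for all }p,u\geqslant0 .
\end{equation}
The chain of inequalities follows from~\eqref{weakj} with $u=x^*$, from~\eqref{val}, and from $\norm{y^0}^2\leqslant mn\bar p_{max}^2$.

Put $\Delta=\varphi(w)+f(x^N)$ and $\delta=\sum_j[s_j(x^N)]_+$. If $\Delta<0$, then~\eqref{weakj} with $u=\bar x$ gives $\sum_jc_j\min_kw_{jk}\leqslant f(\bar x)-f(0)$, so $\min_kw_{jk}\leqslant\bar p_{max}$ for every $j$. Taking $u=x^N$ then gives $\Delta\geqslant-\bar p_{max}\delta$. This also holds trivially if $\Delta\geqslant0$.

For each $j$ with $s_j(x^N)>0$, add $2\bar p_{max}$ times~\eqref{volj} to~\eqref{val}. Let $b$ be the matrix with entries $2\bar p_{max}$ in these rows and $0$ in the others. Then
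\[
B\bar p_{max}\delta\leqslant B(\Delta+2\bar p_{max}\delta)
\leqslant\tfrac12\norm{y^0-b}^2-\tfrac12\norm{y-b}^2\leqslant2mn\bar p_{max}^2,
\]
which is the required bound on $\delta$.\qed

\end{document}
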